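# The Optimal View-and-Channel Aggregation Gain at Fixed Latency in Integrated Sensing and Edge AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *integrated sensing and edge AI* (ISEA), $K$ sensors upload features of an object to an $N$-antenna server, which infers one of $L$ classes. *Over-the-air computing* (AirComp) completes the upload in a number of slots $T$ that does not grow with $K$. Existing analyses evaluate particular transceivers and leave open what the best code can achieve. We determine the optimal exponential decay rate of the sensing uncertainty over all one-shot codes, including nonlinear codes that know every channel. We assume i.i.d. Rayleigh fading, conditionally independent views with bounded $\chi^2$-divergences between classes, and fixed $L$, $T$ and per-sensor power. For $N=o(K/\log K)$, the optimal rate has a single-letter formula and is achieved by AirComp with local channel knowledge and at most $TL(L-1)/2$ antennas. This antenna range is sharp. Whenever the AirComp rate is below the centralized rate, joint decoding strictly improves on it once $N$ is of order $K/\log K$. For $N\gg K/\log K$, one slot achieves the centralized rate. For Gaussian-mixture features and an array of at least $(L-1)T$ but $o(K/\log K)$ antennas, the optimal rate in the weak-view limit is the value of a semidefinite program. For equidistant Gaussian classes and $N=o(K/\log K)$, the centralized rate takes exactly $\lceil (L-1)/2\rceil$ slots at every sensing SNR.

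## I. Introduction

Sixth-generation networks are expected to observe their surroundings through many cooperating sensors and to interpret the observations at the network edge. In the resulting ISEA architecture, each sensor extracts features from its own view of an object, and a server pools the features and classifies the object [1], [2]. Extra views help only if they arrive before a deadline. This makes AirComp attractive: simultaneous signals add up in the channel, so pooling takes no longer when sensors are added [3].

Chen, Letaief, and Huang [1] analyzed the *end-to-end* (E2E) performance of such a system for Gaussian-mixture features. They found that a surrogate for the sensing uncertainty decays exponentially in $K$, and that zero-forcing AirComp retains this decay at a reduced rate. They also found that analog orthogonal access overtakes this transceiver at about $N=K$. Related work optimizes linear precoders and combiners for the discriminant gain [4]–[6]. All these results concern prescribed families of transceivers. They do not tell whether a loss comes from the channel or from the design.

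The theory of distributed detection gives part of the answer. Tsitsiklis [7] characterized the optimal multi-class error exponent over parallel finite-rate links. Over a multi-access channel with equal gains, the centralized exponent is achievable if there are enough slots to carry a sufficient statistic [8]; fading is studied in [9]. For binary amplify-and-forward detection with a total power constraint and known Rayleigh channels, any fixed number of antennas improves the exponent by a factor of at most $8/\pi$ [10].

With many classes and few slots, one needs a converse that accounts for the channel, and counting dimensions does not provide one. Sensors that know the channels might align their signals on a lattice, as in computation coding [11]. They could then place further information in the fine structure of the sum, where a nonlinear receiver could read it. To our knowledge, no earlier converse excludes this possibility. Three questions therefore remain.

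1. **(Gain at Fixed Latency)** *Given $T$ slots, how fast does the sensing uncertainty decay under the best code?*
2. **(Price of Latency)** *How many slots does the centralized rate require, and what is lost with fewer?*
3. **(Optimality of AirComp)** *For which array sizes is AirComp optimal among all codes?*

We keep the Rayleigh channel and the uncertainty metric of [1], and use a more general sensing model. The number of classes, the latency and the power are fixed as $K$ grows. There is no feedback between slots. Rates are conditional on the views and channels and hold in probability. Our contributions are as follows.

- **Optimal Aggregation Gain.** For $N=o(K/\log K)$, we derive a single-letter formula for the optimal rate over all codes. AirComp achieves it with a bounded number of antennas. The formula does not depend on the transmit power.
- **Latency–Accuracy Tradeoff.** For Gaussian mixtures with weak views, the formula reduces to a rank-constrained problem for one antenna and to its semidefinite relaxation for an array of at least $(L-1)T$ antennas. For equidistant classes, we also find the exact number of slots that the centralized rate requires when $N=o(K/\log K)$.
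- **AirComp versus Joint Decoding.** If the AirComp rate is below the centralized rate, it is optimal if and only if $N=o(K/\log K)$. When $N\gg K/\log K$, one slot achieves the centralized rate.

Section II presents the models. Sections III, IV and V answer the three questions in turn. Proofs are in the Appendix.

## II. System, Models, and Metrics

Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\langle \mathbf A,\mathbf B\rangle=\Re\,\mathrm{Tr}(\mathbf A^H\mathbf B)$. The array size $N$ may depend on $K$.

### A. Multi-View Sensing Model

The class $\ell$ is uniform over $L\ge2$ values. The views $\theta_1,\dots,\theta_K$ are i.i.d. on a compact metric space. Given the class and the views, the features $\mathbf f_k\in\mathbb R^M$ are independent with densities $p_{\theta_k,\ell}$. We make two assumptions.

- **(A1)** Each $p_{\theta,\ell}$ is continuous in $\theta$ in total variation.
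- **(A2)** The $L$ laws of each view are mutually absolutely continuous, and $\int p_{\theta,\ell}^2/p_{\theta,\ell'}\le R$ for a constant $R$.

Both hold for the *Gaussian mixture model* (GMM) of [1],
$$\mathbf f_k=\mathbf P_{\theta_k}\boldsymbol\mu_\ell+\mathbf w_k,\qquad \mathbf w_k\sim\mathcal N(\mathbf 0,\mathbf C),\tag{1}$$
when $\mathbf C\succ0$ and the observation matrices $\mathbf P_\theta$ form a compact set. These matrices may have low rank.

We omit $\theta$ when it is fixed. With $p_{\min}=\min_\ell p_\ell$, every event $E$ satisfies
$$p_{\ell'}(E)\le\sqrt{Rp_\ell(E)},\qquad p_\ell(E)\le2\sqrt{LR\,p_{\min}(E)}.\tag{2}$$
The first bound is the Cauchy–Schwarz inequality. The second follows by optimizing $t$ in $p_\ell(E)\le tp_{\min}(E)+LR/t$, which is a consequence of Markov's inequality.

### B. Multi-Access Model

Sensor $k$ has one antenna and transmits $\mathbf x_k\in\mathbb C^T$. The server receives
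$$\mathbf Y=\sum_{k=1}^K\mathbf h_k\mathbf x_k^H+\mathbf Z\in\mathbb C^{N\times T}.\tag{3}$$
The entries of $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$ and $\mathbf Z$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the sensing variables.

The *state* $(\theta_k,\mathbf h_k)_{k\le K}$ is known to all parties. A *code* lets $\mathbf x_k$ be any function of $\mathbf f_k$, the entire state, and private randomness. It must satisfy $\mathsf E[\|\mathbf x_k\|^2\mid\text{state}]\le\gamma T$, where $\gamma>0$ is the transmit SNR.

### C. E2E Performance Metric

For a given state, the *sensing uncertainty* $H$ is the conditional entropy of the class given $\mathbf Y$. Let $H^\star$ be its infimum over all codes. Index the $J=L(L-1)/2$ class pairs by $j=(\ell,\ell')$ with $\ell<\ell'$.

Let $p^Y_\ell$ be the density of $\mathbf Y$ under class $\ell$, and let $P_e$ be the minimum error probability. Since $-\log x\ge1-x$,
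$$H\ge P_e\ge\frac1L\int\min\{p^Y_\ell,p^Y_{\ell'}\}.\tag{4}$$
By Fano's inequality, $H$ and $P_e$ have the same exponent.

Write $\lambda_j=\log(p_\ell/p_{\ell'})$. The *centralized exponent* is
$$\mathcal E_{\sf cen}=\min_j\max_{0\le s\le1}\bar C_j(s),\qquad \bar C_j(s)=\mathsf E\,C_j(s;\theta),\qquad C_j(s;\theta)=-\log\int p_\ell^{1-s}p_{\ell'}^s .$$
Jensen's inequality gives $0\le C_j\le\min\{s,1-s\}\log R$.

## III. Aggregation Gain over All Codes

We first define a family of AirComp transceivers and derive its exponent. We then show that no code does better when $N=o(K/\log K)$.

### A. AirComp Designs

Suppose the server uses $n$ antennas and one combiner $\mathbf B_j\in\mathbb C^{n\times T}$ for each class pair. A sensor with channel $\mathbf h$ contributes to the $J$ outputs $\langle\mathbf B_j,\mathbf Y\rangle$ the vector
$$\mathbf G_B(\mathbf h)\mathbf x=\big(\Re\,\mathbf h^H\mathbf B_j\mathbf x\big)_{j=1}^J .$$
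This map is real-linear in $\mathbf x$. Its range $\mathcal S_B(\mathbf h)\subseteq\mathbb R^J$ has dimension at most $2T$.

A *design* consists of combiners $B=(\mathbf B_j)_j$ and a bounded measurable *score*
$$\phi(\mathbf f;\theta,\mathbf h,\omega)\in\mathcal S_B(\mathbf h).$$
Here $\omega$ is an independent uniform variable on $[0,1]$, known to the server, that allows different sensors to follow different rules. For a fixed function $\phi$ of $\mathbf f$, define
$$c_j(s;\theta,\phi)=-(1-s)\log\mathsf E_\ell\, e^{-s\phi_j}-s\log\mathsf E_{\ell'}\,e^{(1-s)\phi_j}.$$
Adding a constant vector to $\phi$ leaves $c_j$ unchanged. Let $a_j(s)$ be the mean of $c_j$ over $\theta$, $\mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$ and $\omega$. Define
$$\mathcal E_n(T)=\sup_{(B,\phi)}\ \min_j\ \max_{0\le s\le1}a_j(s).\tag{5}$$

The value $\mathcal E_n(T)$ is nondecreasing in $n$, and it is constant for $n\ge JT$. Indeed, the combiners have only $JT$ columns, and the component of $\mathbf h$ orthogonal to them can be generated from $\omega$. We write $\mathcal E_{\sf air}(T)=\mathcal E_{JT}(T)$.

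**Lemma 1 (Score Deficit).** Let $\tilde p_j\propto p_\ell^{1-s}p_{\ell'}^s$, and let $b_j$ be the mean of $\phi_j-\lambda_j$ under $\tilde p_j$. For bounded $\phi$ and $\epsilon\in(0,1]$,
$$C_j(s;\theta)-c_j(s;\theta,\phi)\ge\frac{\kappa_\epsilon s(1-s)}2\,\mathsf E_{\tilde p_j}\min\{(\phi_j-\lambda_j-b_j)^2,\epsilon^2\},\qquad\kappa_\epsilon=\frac{e^{-\epsilon}}{1+\epsilon^2}.$$
In particular, $c_j\le C_j$.

*Proof:* See Appendix A.

**Lemma 2 (AirComp Exponent).** Every exponent below $\mathcal E_n(T)$ is achievable with $n$ antennas, with probability tending to one. Each sensor needs only its own view and channel, and the server only thresholds the $J$ combiner outputs.

*Proof:* See Appendix B.

### B. Converse

The first step limits the lattice structure that sensors can create. Suppose a linear functional $\mathbf U$ of the received signal turns almost all constellation differences into near-multiples of $2\pi$. The next lemma shows that $\mathbf U$ must then act boundedly on most of these differences, apart from a few receive directions that do not depend on $\mathbf U$. Studying such large Fourier coefficients goes back to Halász [12]. Here the conclusion must hold for constellations chosen after the channel is known.

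**Lemma 3 (No Hidden Lattice).** Let $N=o(K/\log K)$, fix $\eta,\delta\in(0,1)$, and put $r=\lceil\log^2K\rceil$. With probability tending to one, $\mathbf H$ has the following property. Let $\nu$ be any law of a pair $(k,\mathbf w)\in\{1,\dots,K\}\times\mathbb C^T$ such that $\|\mathbf w\|\le K$ and no index has probability above $1/(\eta K)$. Then there is an orthogonal projector $\Pi$ on $\mathbb C^N$ of rank at most $rT$ such that, for all $\mathbf U\in\mathbb C^{N\times T}$ with $\|\mathbf U\|\le K$,
$$\mathsf E_\nu\big[1-\cos\Re(\mathbf h_k^H\mathbf U\mathbf w)\big]\le\delta\quad\Longrightarrow\quad\nu\big(\|\Pi^\perp\mathbf U\mathbf w\|>1\big)\le20\delta .$$

*Proof:* See Appendix C.

The second step shows that two classes are confusable whenever their *mean* received signals can be made equal. We append private randomness to $\mathbf f_k$ and write $p_{k,\ell}=p_{\theta_k,\ell}$.

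Given a sensor set $\mathcal K$ and feature sets $A_k$ on which $\mathbf x_k$ is bounded, define
$$\Delta_j=\inf\ \max\Big\{\sum_{k\in\mathcal K}\mathsf{KL}(q_k\|p_{k,\ell}),\ \sum_{k\in\mathcal K}\mathsf{KL}(q'_k\|p_{k,\ell'})\Big\}.\tag{6}$$
The infimum is over laws $q_k,q_k'$ on $A_k$, each with finite divergence from both class laws, that satisfy
$$\sum_{k\in\mathcal K}\mathbf h_k(\mathsf E_{q_k}\mathbf x_k)^H=\sum_{k\in\mathcal K}\mathbf h_k(\mathsf E_{q'_k}\mathbf x_k)^H.\tag{7}$$
Below, $\eta>0$ is small and fixed. Constants in $O(\eta)$ depend only on $L,R,T$, and all $o(\cdot)$ terms are uniform over codes.

**Proposition 1 (Equal Means Imply Confusion).** Let $N=o(K/\log K)$. With probability tending to one, the following holds for every code. There exist $\mathcal K$ with $|\mathcal K|\ge(1-4\eta)K$ and sets $A_k$, $k\in\mathcal K$, such that $\mathbf x_k$ is bounded on $A_k$, $p_{k,\ell}(A_k)\ge1-\eta$ for all $\ell$, and
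$$-\log H\le\min_j\Delta_j+O(\eta)K+o(K).$$

*Proof:* See Appendix D.

The last step turns the Lagrange multipliers of (7) into the combiners of a design.

**Proposition 2 (Reduction to AirComp).** Let $N=o(K/\log K)$. With probability tending to one, every code and all sets as in Proposition 1 satisfy
$$\min_j\Delta_j\le K\big(\mathcal E_N(T)+O(\eta)+o(1)\big).$$

*Proof:* See Appendix E.

### C. Main Result

Combining Lemma 2 with the two propositions and letting $\eta\to0$ answers Question 1.

**Main Result 1 (Optimal Aggregation Gain).** Assume (A1) and (A2), fix $L,T,\gamma$, and let $N=o(K/\log K)$. Then
$$\boxed{-\frac1K\log H^\star-\mathcal E_{\min\{N,JT\}}(T)\ \longrightarrow\ 0\quad\text{in probability.}}$$

In this range, global channel knowledge, nonlinear decoding, a larger fixed power and antennas beyond the first $JT$ do not improve the exponent.

## IV. Aggregation Gain for Gaussian-Mixture Features

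We now evaluate (5) for the model (1). Define
$$\mathbf S=\mathsf E[\mathbf P_\theta^\top\mathbf C^{-1}\mathbf P_\theta],\qquad\mathbf d_j=\mathbf S^{1/2}(\boldsymbol\mu_\ell-\boldsymbol\mu_{\ell'}).$$
Then $\mathcal E_{\sf cen}=\min_j\|\mathbf d_j\|^2/8$. Assume that every $\mathbf d_j$ is nonzero, and let $m\le L-1$ be the dimension of their span. Put
$$V(T)=\frac18\max\Big\{\min_j\mathbf d_j^\top\mathbf Q\mathbf d_j:\ \mathbf 0\preceq\mathbf Q\preceq\mathbf I,\ \mathrm{Tr}\,\mathbf Q\le2T\Big\}.$$
Let $V_1(T)$ be the same maximum restricted to orthogonal projectors of rank at most $2T$. In dimension reduction, $V$ is known as a relaxation of $V_1$ [14]. Here each has an operational meaning.

**Main Result 2 (Latency–Accuracy Tradeoff).** Consider the model (1) and let $n\ge mT$.

(a) At every sensing SNR, $\mathcal E_1(T)\ge V_1(T)$ and $\mathcal E_n(T)\ge V(T)$.

(b) Replace the centroids by $\sigma\boldsymbol\mu_\ell$, with $V$ and $V_1$ still computed from $\boldsymbol\mu_\ell$. Then
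$$\boxed{\lim_{\sigma\to0}\frac{\mathcal E_1(T)}{\sigma^2}=V_1(T),\qquad\lim_{\sigma\to0}\frac{\mathcal E_n(T)}{\sigma^2}=V(T).}$$

(c) If $2T\ge m$, then $\mathcal E_1(T)=\mathcal E_{\sf cen}$. If the shortest vectors $\mathbf d_j$ span more than $2T$ dimensions, then $\mathcal E_{\sf air}(T)<\mathcal E_{\sf cen}$.

*Proof:* See Appendix F.

To achieve $V(T)$, each sensor projects its matched-filtered feature onto a subspace selected by its own fading vector. The combiners are chosen so that these projectors average to $\mathbf Q$.

**Example 1 (Equidistant Classes).** Suppose all $\|\mathbf d_j\|$ are equal, so that the classes form a regular simplex. Let $N=o(K/\log K)$.

- By (c), some code achieves the centralized exponent if and only if $T\ge\lceil(L-1)/2\rceil$. This holds even if every observation matrix has rank one.
- The average of $\mathbf d_j\mathbf d_j^\top$ is isotropic on their span. Hence $V(T)=\min\{1,2T/(L-1)\}\,\mathcal E_{\sf cen}$.
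- In any planar projection of the centered simplex with unit edges, the squared norms of the vertices sum to at most one. Half of them lie in a disc of radius $\sqrt{2/L}$, so two are within distance $O(1/L)$. Hence $V_1(1)=O(L^{-2})\mathcal E_{\sf cen}$.

Thus, with one slot and weak views, an array of $L-1$ antennas improves the optimal exponent by a factor of order at least $L$.

## V. AirComp or Joint Decoding?

With enough antennas, the server can recover most of the individual symbols, even though $N$ is far below $K$. The scale $K/\log K$ is familiar from coin weighing [17] and many-access channels [18]. The next result shows that the converse of Section III ends exactly at this scale.

**Main Result 3 (Switching Point).** Assume (A1) and (A2), and fix $L,T,\gamma$.

(a) If $N\log K/K\to\infty$, then $-K^{-1}\log H^\star\to\mathcal E_{\sf cen}$ in probability. One slot suffices, and the sensors need no channel knowledge.

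(b) Suppose $\mathcal E_{\sf air}(T)<\mathcal E_{\sf cen}$. For every $\beta>0$ there is $\epsilon_\beta>0$ such that, if $N\ge\beta K/\log K$, then $-K^{-1}\log H^\star\ge\mathcal E_{\sf air}(T)+\epsilon_\beta$ with probability tending to one.

Consequently, if $\mathcal E_{\sf air}(T)<\mathcal E_{\sf cen}$ and $N\ge JT$,
$$\boxed{-\frac1K\log H^\star\to\mathcal E_{\sf air}(T)\ \text{ in probability}\quad\Longleftrightarrow\quad N=o(K/\log K).}$$

*Proof:* See Appendix G.

The crossing point $N\approx K$ in [1] compares two specific analog transceivers. When all codes are allowed, the change occurs at order $K/\log K$. The codes used above this scale rely on exhaustive joint decoding.

## VI. Conclusion

We have determined the optimal uncertainty exponent of one-shot ISEA at fixed latency over Rayleigh fading, both for $N=o(K/\log K)$ and for $N\gg K/\log K$. In the first range, AirComp on a small array is optimal among all codes. In the second, one slot achieves the centralized exponent. The results are asymptotic. The exact exponent for $N=\beta K/\log K$, the effect of feedback between slots, and efficient decoding above the switching point remain open.

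## Appendix

### A. Proof of Lemma 1 and a Clipping Lemma

Put $e_j=\phi_j-\lambda_j-b_j$. A change of measure gives
$$C_j-c_j=(1-s)\log\mathsf E_{\tilde p_j}e^{-se_j}+s\log\mathsf E_{\tilde p_j}e^{(1-s)e_j}.$$
Use $e^u-1-u\ge e^{-\epsilon}\min\{u^2,\epsilon^2\}/2$, and $\log(1+x)\ge x/(1+\epsilon^2)$ for $0\le x\le\epsilon^2$. Since $e_j$ has mean zero and $(1-s)s^2+s(1-s)^2=s(1-s)$, Lemma 1 follows. ∎

The following tool is used twice. Fix $\theta$ and $s_1,\dots,s_J\in(0,1)$. Let $p_\ell(A)\ge1/2$ for all $\ell$, and let $\phi$ be bounded on $A$ with values in a subspace $\mathcal S$. Define
$$z_j=\mathsf E_\ell[1_Ae^{-s_j\phi_j}],\qquad z_j'=\mathsf E_{\ell'}[1_Ae^{(1-s_j)\phi_j}],\qquad c_j^A=-(1-s_j)\log z_j-s_j\log z'_j,$$
$$A(t)=\{\mathbf f\in A:\ e^{-s_j\phi_j}\le tz_j\text{ and }e^{(1-s_j)\phi_j}\le tz_j'\text{ for all }j\}.$$
Let $t_0=64J^2R$, and let $\phi^\circ$ be the conditional mean of $\phi$ on $A(t_0)$ under $p_1$.

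**Lemma 4 (Clipping).** For all $\ell$, $p_\ell(A\setminus A(t))\le2J\sqrt{R/t}$. For $t\ge t_0$, the values of $\phi_j$ on $A(t)$, and $\phi_j^\circ$, lie in an interval of length $(\log t-c_j^A)/(s_j(1-s_j))$. For $A'\subseteq A$, let $\tilde\phi$ equal $\phi$ on $A'$ and $\phi^\circ$ elsewhere. Then $\tilde\phi$ takes values in $\mathcal S$, and
$$c_j(s_j;\theta,\tilde\phi)\ge c_j^A-t_0\max_\ell p_\ell(A'^c).$$

*Proof:* The first claim follows from Markov's inequality and (2). It gives $p_1(A(t_0))\ge1/4$, so $\phi^\circ$ is well defined. The inequalities defining $A(t)$ confine $\phi_j$ to an interval of the stated length. By convexity, $\phi^\circ$ satisfies them with $t=t_0$. Hence $\mathsf E_\ell e^{-s_j\tilde\phi_j}\le z_j(1+t_0p_\ell(A'^c))$, and likewise for $\ell'$. ∎

### B. Proof of Lemma 2

Fix a design and maximizers $s_j$. Set $\phi=0$ whenever the pseudoinverse $\mathbf G_B(\mathbf h)^+$ has norm above a large constant. This changes each $a_j$ arbitrarily little.

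Draw the $\omega_k$ independently, and let $\phi_k$ be the score of sensor $k$. The sensor transmits
$$\mathbf x_k=\zeta\,\mathbf G_B(\mathbf h_k)^+\phi_k,\qquad\zeta=K^{-1/3},$$
which meets the power constraint for large $K$. Then $\langle\mathbf B_j,\mathbf Y\rangle/\zeta$ equals $\sum_k\phi_{k,j}$ plus Gaussian noise of variance $O(K^{2/3})$. For every $\epsilon>0$, this noise exceeds $\epsilon K$ in magnitude with superexponentially small probability.

Let $\Lambda=\sum_k\log\mathsf E_\ell e^{-s_j\phi_{k,j}}$ and $\Lambda'=\sum_k\log\mathsf E_{\ell'}e^{(1-s_j)\phi_{k,j}}$. Prefer $\ell$ to $\ell'$ when the statistic exceeds $\Lambda'-\Lambda$. By the Chernoff bound, both error probabilities are at most
$$\exp\Big(-\sum_kc_j(s_j;\theta_k,\phi_k)+o(K)\Big).\tag{8}$$
By the law of large numbers, the sum is $Ka_j(s_j)+o(K)$ in probability. The server outputs a class that wins all its comparisons. A union bound and Fano's inequality complete the proof. ∎

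The bound (8) used only that the statistic is within $\epsilon K$ of $\sum_k\phi_{k,j}$, for every $\epsilon>0$, outside a superexponentially unlikely event.

### C. Proof of Lemma 3

We use the standard fact that $\|\mathbf H\|_{\rm op}\le3\sqrt K$ with probability tending to one when $N\le K$.

Take $K^{-3}$-nets $\mathcal U$ and $\mathcal W$ of the radius-$K$ balls in $\mathbb C^{N\times T}$ and $\mathbb C^T$. They can be chosen with $|\mathcal U|=K^{O(N)}$ and $|\mathcal W|=K^{O(1)}$. For $\mathbf U_1,\dots,\mathbf U_r\in\mathcal U$, let $\Pi_i$ project onto the span of the columns of $\mathbf U_1,\dots,\mathbf U_i$, with $\Pi_0=0$. Define
$$X(\mathbf h,\mathbf w)=\frac1r\sum_{i=1}^r\Big[\cos\Re(\mathbf h^H\mathbf U_i\mathbf w)-e^{-\|\Pi_{i-1}^\perp\mathbf U_i\mathbf w\|^2/4}\Big].$$

The $i$-th term is a function of $\Pi_i\mathbf h$. Given $\Pi_{i-1}\mathbf h$, its phase is Gaussian with variance $\|\Pi_{i-1}^\perp\mathbf U_i\mathbf w\|^2/2$. The term therefore has nonpositive conditional mean, and it lies in $[-2,1]$. Azuma's inequality gives $\Pr(X>\delta)\le e^{-r\delta^2/8}$.

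Call sensor $k$ *exceptional* if $X(\mathbf h_k,\mathbf w)>\delta$ for some $\mathbf w\in\mathcal W$. For large $K$, this has probability at most $e^{-r\delta^2/9}$, independently over $k$. Hence at least $\delta\eta K$ sensors are exceptional with probability at most $2^Ke^{-r\delta^3\eta K/9}$.

The number of sequences $(\mathbf U_i)$ is $e^{O(rN\log K)}=e^{o(rK)}$. So, with probability tending to one, every sequence has fewer than $\delta\eta K$ exceptional sensors. Let $\tilde{\mathbf w}$ be the net point nearest to $\mathbf w$. For every sequence and every admissible $\nu$, we then have
$$\mathsf E_\nu X(\mathbf h_k,\tilde{\mathbf w})\le2\delta.\tag{9}$$

Suppose that no projector works for some $\nu$. For $i=1,\dots,r$, choose a matrix that violates the implication for $\Pi_{i-1}$, and round it to $\mathbf U_i\in\mathcal U$. Rounding the matrix and $\mathbf w$ changes all phases and norms by $o(1)$. Since $1-e^{-1/4}>1/5$, each term of $X$ has $\nu$-mean at least
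$$(1-\delta)-(1-4\delta)-o(1)=3\delta-o(1).$$
This contradicts (9). ∎

### D. Proof of Proposition 1

We set aside a few sensors whose signals smooth the output density. We then bring the signals of the remaining sensors close together under two classes, and use the smoothness to close the gap.

Put
$$\kappa=\frac1{5LR},\qquad n_0=\Big\lceil\frac{4T}{\kappa\eta^3}\Big\rceil,\qquad\delta=\frac1{50n_0}.$$
Fix a state for which Lemma 3 holds and $\|\mathbf H\|_{\rm op}\le3\sqrt K$. Fix any code.

**1) A reserve of sensors.** Let $\rho_k$ be the probability law proportional to $1\{\|\mathbf x_k\|\le\log K\}\min_\ell p_{k,\ell}$. By the power constraint, the indicator removes mass $o(1)$. Hence (2) gives, for large $K$,
$$p_{k,\ell}\ge\kappa\rho_k,\qquad p_{k,\ell}(E)\le2\sqrt{LR(\rho_k(E)+o(1))}.\tag{10}$$
Let $\nu_k$ be the law of $\mathbf x_k(\mathbf f)-\mathbf x_k(\mathbf f')$ for independent $\mathbf f,\mathbf f'\sim\rho_k$. Let $\bar\nu$ be the average of all the $\nu_k$.

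We next remove outliers, in the spirit of [13]. Define the *hull* of $\mathbf w_1,\dots,\mathbf w_{n_0}$ as the set of real combinations $\sum_it_i\mathbf w_i$ with $\sum_i|t_i|\le2T$. Among any $n_0+1$ vectors in $\mathbb C^T$, choose a maximum-volume basis of their real span. By Cramer's rule, it represents the others with coefficients in $[-1,1]$. So at most $2T$ of the vectors lie outside the hull of the rest. By exchangeability, a sample from $\bar\nu$ misses the hull of $n_0$ further independent samples with probability at most $2T/(n_0+1)$.

Choose a uniformly random set $\mathcal R$ of $\lceil\eta K\rceil$ sensors, and draw the $n_0$ samples from the average of $\nu_k$ over $\mathcal R$ instead. Their joint law changes by $o(1)$ in total variation. We can therefore fix $\mathcal R$ so that the miss probability is at most $2T/(n_0+1)+o(1)$.

Let $\Omega$ be the set of vectors that lie in this random hull with probability at least $1/2$. Then $\bar\nu(\Omega^c)\le\kappa\eta^3$ for large $K$, and all vectors in $\Omega$ have norm at most $4T\log K$.

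Apply Lemma 3 to the law $\nu$ under which $k$ is uniform on $\mathcal R$ and $\mathbf w\sim\nu_k$. Let $\Pi$ be the resulting projector, and put
$$\mathcal V=\{\mathbf U:\ \|\mathbf U\|\le\sqrt K,\ \mathsf E_\nu[1-\cos\Re(\mathbf h_k^H\mathbf U\mathbf w)]\le\delta\}.$$
For $\mathbf U\in\mathcal V$, all $n_0$ samples satisfy $\|\Pi^\perp\mathbf U\mathbf w_i\|\le1$ with probability at least $1-20\delta n_0>1/2$. This event intersects the event that a given $\mathbf w\in\Omega$ lies in the hull. Therefore
$$\|\Pi^\perp\mathbf U\mathbf w\|\le2T\qquad(\mathbf U\in\mathcal V,\ \mathbf w\in\Omega).\tag{11}$$

Let $\mathcal K$ consist of the sensors outside $\mathcal R$ with $\nu_k(\Omega^c)\le\kappa\eta^2$ and $\|\Pi\mathbf h_k\|^2\le9rT/\eta$. Since $\|\Pi\mathbf H\|^2\le9rTK$, Markov's inequality gives $|\mathcal K^c|\le4\eta K$.

For $k\in\mathcal K$, averaging over $\mathbf f'$ yields a point $\mathbf x_k^\circ$ of norm at most $\log K$ such that
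$$A_k=\{\mathbf f:\ \mathbf x_k(\mathbf f)-\mathbf x_k^\circ\in\Omega\}$$
has $\rho_k(A_k^c)\le\kappa\eta^2$. By (10), $p_{k,\ell}(A_k)\ge1-\eta$. On $A_k$ we have $\|\mathbf x_k\|=O(\log K)$.

The conditional law $q_k=p_{k,\ell}(\cdot\mid A_k)$ satisfies
$$\mathsf{KL}(q_k\|p_{k,\ell})\le2\eta,\qquad\mathsf{KL}(q_k\|p_{k,\ell'})\le\log(4R).\tag{12}$$
Taking $q_k'=q_k$ shows that $\Delta_j\le K\log(4R)$.

**2) Steering the remaining sensors.** Fix a pair $j$, and laws $q_k,q'_k$ that attain (6) to within one. Let $\mathbf v=\sum_{k\in\mathcal K}\mathbf h_k\mathbf x_k^H$, and let $\bar{\mathbf v}$ be the common mean in (7).

Choose a basis $\mathbf b_i\in\Omega$ of the real span of $\Omega$ with at least half the supremal volume. By Cramer's rule, on $A_k$,
$$\mathbf x_k-\mathsf E_{q_k}\mathbf x_k=\sum_i\alpha_{k,i}\mathbf b_i,$$
where the real coefficients satisfy $|\alpha_{k,i}|\le4$ and have mean zero under $q_k$. Thus $\mathbf v-\bar{\mathbf v}=\sum_i\mathbf u_i\mathbf b_i^H$ with $\mathbf u_i=\sum_k\alpha_{k,i}\mathbf h_k$.

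Let $\mathcal T$ be the event that $\mathbf f_k\in A_k$ for all $k\in\mathcal K$ and
$$\|\Pi(\mathbf v-\bar{\mathbf v})\|\le K^{0.49},\qquad\max_i\|\mathbf u_i\|\le(N/K)^{1/4}K+K^{0.99}.$$
On $\mathcal T$, (11) gives
$$\sup_{\mathbf U\in\mathcal V}|\langle\mathbf U,\mathbf v-\bar{\mathbf v}\rangle|\le K^{0.99}+2T\sum_i\|\mathbf u_i\|=o(K).\tag{13}$$

We claim that $\Pr_\ell(\mathcal T)\ge e^{-\Delta_j-o(K)}$. Put $\boldsymbol\xi_k=\Pi\mathbf h_k(\mathbf x_k-\mathsf E_{q_k}\mathbf x_k)^H$. These vectors have norm $O(\log^2K)$ and lie in a real space of dimension $O(\log^2K)$. For $\mathcal I\subseteq\mathcal K$, let $\Sigma_{\mathcal I}$ be the sum of their covariances under $q_k$ over $k\in\mathcal I$.

Include each sensor in $\mathcal I$ independently with probability $K^{-0.1}$. By Markov's inequality, some outcome satisfies $|\mathcal I|\le2K^{0.9}$ and $\|\Sigma_{\mathcal I}-K^{-0.1}\Sigma_{\mathcal K}\|\le K^{0.6}$. For this outcome,
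$$\mathbf W:=\Sigma_{\mathcal I}+K^{0.6}\mathbf I\succeq K^{-0.1}\Sigma_{\mathcal K}.$$

Define a joint law $\tilde q$ in two stages.

- For $k\in\mathcal K\setminus\mathcal I$, draw $\mathbf f_k\sim q_k$, and set $\mathbf z=\mathbf W^{-1}\sum_{k\in\mathcal K\setminus\mathcal I}\boldsymbol\xi_k$. We have $\mathsf E\|\mathbf z\|^2\le K^{0.1}\mathrm{Tr}\,\mathbf W^{-1}=O(K^{-0.5}\log^2K)$. Hence $\|\mathbf z\|\le K^{-0.2}$ with probability $1-o(1)$. Otherwise, reset $\mathbf z$ to zero.
- For $k\in\mathcal I$, draw $\mathbf f_k$ independently from $(1-\langle\mathbf z,\boldsymbol\xi_k\rangle)q_k$. This is a probability law, and its density relative to $q_k$ is uniformly $1+o(1)$.

When $\mathbf z$ is not reset, the conditional mean of $\sum_k\boldsymbol\xi_k$ is $(\mathbf W-\Sigma_{\mathcal I})\mathbf z=K^{0.6}\mathbf z$, of norm at most $K^{0.4}$. Its total conditional variance is $O(K^{0.9}\log^4K)$.

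The first-stage part of $\mathbf u_i$ has second moment at most $16\|\mathbf H\|^2\le144NK$. The second-stage part has norm at most $4\|\mathbf H\|_{\rm op}\sqrt{|\mathcal I|}=O(K^{0.95})$. Chebyshev's inequality now gives $\tilde q(\mathcal T)=1-o(1)$.

For any laws $q\ll p$, we have $\mathsf E_q|\log(dq/dp)|\le\mathsf{KL}(q\|p)+1$. The chain rule therefore bounds the divergence of $\tilde q$ from $\prod_{k\in\mathcal K}p_{k,\ell}$ by $\Delta_j+o(K)$. Data processing gives
$$-\log\mathrm{Pr}_\ell(\mathcal T)\le\frac{\Delta_j+o(K)+\log2}{\tilde q(\mathcal T)},$$
which proves the claim.

On $\mathcal T$ we have $\|\mathbf v\|\le K^2$. This ball splits into $e^{O(N\log K)}=e^{o(K)}$ cells of diameter at most one. Hence some point $\mathbf v_\ell$ satisfies (13) and
$$\mathrm{Pr}_\ell(\|\mathbf v-\mathbf v_\ell\|\le1)\ge e^{-\Delta_j-o(K)}.\tag{14}$$
The same argument with $q_k'$ gives a point $\mathbf v_{\ell'}$. Their difference $\mathbf u=\mathbf v_{\ell'}-\mathbf v_\ell$ satisfies
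$$\tau:=\sup_{\mathbf U\in\mathcal V}|\langle\mathbf U,\mathbf u\rangle|=o(K).$$

**3) Closing the gap.** Let $\mathbf v_0=\sum_{k\notin\mathcal K}\mathbf h_k\mathbf x_k^H$ with independent $\mathbf f_k\sim\rho_k$. Put
$$g(\mathbf y)=\mathsf E\,e^{-2\|\mathbf y-\mathbf v_0\|^2}.$$
The same cell count gives a point $\mathbf y_0$ with $g(\mathbf y_0)\ge e^{-o(K)}$.

Let $\mathbf U$ have i.i.d. $\mathcal N(0,4)$ real coordinates. Then
$$g(\mathbf y)=\mathsf E\big[e^{i\langle\mathbf U,\mathbf y\rangle}\chi(\mathbf U)\big],\qquad\chi(\mathbf U)=\mathsf E_{\mathbf v_0}e^{-i\langle\mathbf U,\mathbf v_0\rangle}.$$
The squared modulus of the factor of $\chi$ due to sensor $k$ is $\mathsf E_{\nu_k}\cos\Re(\mathbf h_k^H\mathbf U\mathbf w)$. Hence $|\chi(\mathbf U)|\le e^{-\delta\eta K/2}$ if $\|\mathbf U\|\le\sqrt K$ and $\mathbf U\notin\mathcal V$. Also, $\Pr(\|\mathbf U\|>\sqrt K)\le2^{NT}e^{-K/16}$. With $\epsilon=\delta\eta/8$, restricting the expectation to $\mathcal V$ therefore changes $g$ by at most $2e^{-4\epsilon K}$.

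Consider $F(t)=g(\mathbf y_0+t\mathbf u)$ on $[-1,1]$. In the restricted expectation, replace $e^{it\langle\mathbf U,\mathbf u\rangle}$ by its Taylor polynomial of degree $D=\lfloor\epsilon K\rfloor$. The remainder is at most $(e\tau/(D+1))^{D+1}$, which is superexponentially small. Taking real parts gives a polynomial $Q$ of degree at most $D$ with $|F-Q|\le3e^{-4\epsilon K}$.

The Remez inequality [19] states that $\sup_I|Q|\le(4|I|/|E|)^D\sup_E|Q|$ for an interval $I$ and a measurable subset $E$ of positive length. Suppose $F\le e^{-3\epsilon K}$ on a subset of $[-1,1]$ of length at least one. Then
$$F(0)\le2\cdot8^{\epsilon K}e^{-3\epsilon K}+3e^{-4\epsilon K}\le e^{-\epsilon K/2},$$
contradicting the choice of $\mathbf y_0$. So some $t\in[0,1]$ has both $F(t)>e^{-3\epsilon K}$ and $F(t-1)>e^{-3\epsilon K}$.

Put $\mathbf y=\mathbf v_\ell+\mathbf y_0+t\mathbf u$. Then $g(\mathbf y-\mathbf v_\ell)=F(t)$ and $g(\mathbf y-\mathbf v_{\ell'})=F(t-1)$. For $\|\mathbf y'-\mathbf y\|\le1$, use (10), (14) and $(x+2)^2\le2x^2+8$ to obtain
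$$p_\ell^Y(\mathbf y')\ge\pi^{-NT}e^{-8}\kappa^{4\eta K}e^{-\Delta_j-o(K)}e^{-3\epsilon K}.$$
The same bound holds for $\ell'$. The unit ball has volume $\pi^{NT}/(NT)!$, and $(NT)!=e^{o(K)}$. Integrating over this ball and applying (4) proves the proposition. ∎

### E. Proof of Proposition 2

Since $\mathcal E_N(T)\ge0$, we may assume that $\Delta_j\ge3\eta K$ for every $j$.

**1) Combiners from duality.** Problem (6) is convex. The possible differences between the two sides of (7) form a convex symmetric set, so zero is in its relative interior. Lagrange duality therefore gives $s_j\in[0,1]$ and $\tilde{\mathbf B}_j\in\mathbb C^{N\times T}$ such that, for all $q_k,q_k'$ without the constraint (7),
$$\sum_{k\in\mathcal K}\Big[(1-s_j)\mathsf{KL}(q_k\|p_{k,\ell})+s_j\mathsf{KL}(q'_k\|p_{k,\ell'})+\Re\,\mathbf h_k^H\tilde{\mathbf B}_j(\mathsf E_{q_k}\mathbf x_k-\mathsf E_{q_k'}\mathbf x_k)\Big]\ge\Delta_j .$$
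Substituting the laws in (12), and their counterparts for $\ell'$, gives $\min\{s_j,1-s_j\}\ge\eta/\log(4R)$.

Put $\mathbf B_j=\tilde{\mathbf B}_j/(s_j(1-s_j))$ and $\phi_k=\mathbf G_B(\mathbf h_k)\mathbf x_k$. Now substitute
$$q_k\propto1_{A_k}e^{-s_j\phi_{k,j}}p_{k,\ell},\qquad q_k'\propto1_{A_k}e^{(1-s_j)\phi_{k,j}}p_{k,\ell'}.$$
In the notation of Lemma 4, the result is $\sum_{k\in\mathcal K}c_j^{A_k}\ge\Delta_j$.

**2) Bounded scores.** Lemmas 1 and 4, with $A'=A_k$, give $c_j^{A_k}\le\log R+t_0\eta$. Since the sum is nonnegative, only $O(\eta)K$ sensors have $c_j^{A_k}<-1/\eta$ for some $j$. Give these sensors, and those outside $\mathcal K$, the score zero.

For every other sensor, apply Lemma 4 with $A'=A_k(\eta^{-2})$ and subtract $\phi^\circ$. Then average over the private randomness, which cannot decrease $c_j$ by Jensen's inequality. We obtain scores $\tilde\phi_k(\mathbf f)\in\mathcal S_B(\mathbf h_k)$, bounded by a constant $b$ that depends only on $\eta,L,R$, such that
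$$\sum_{k=1}^Kc_j(s_j;\theta_k,\tilde\phi_k)\ge\Delta_j-O(\eta)K.\tag{15}$$

**3) A single-letter design.** Partition the view space into finitely many cells. Partition the orthogonal projectors on $\mathbb R^J$ by a grid on their entries, and identify subspaces with their projectors. By (A1), the cells can be made so small that the following holds for every score bounded by $b$. Moving the view within its cell, and projecting the score from its subspace onto another in the same cell, changes each $c_j$ by at most $\eta$. These partitions do not depend on $K$.

We claim that the fraction of sensors with $(\theta_k,\mathcal S_B(\mathbf h_k))$ in any product cell is within $o(1)$ of that cell's probability, *uniformly in $B$*, with probability tending to one.

Membership of the range of a $J\times2T$ real matrix in a grid cell is a fixed semialgebraic condition, by the Tarski–Seidenberg theorem. For fixed $\mathbf h$, the matrix $\mathbf G_B(\mathbf h)$ is linear in the $2JNT$ real parameters of $B$. Warren's bound [20] states that $u$ polynomials of degree at most $d$ in $v\le u$ variables have at most $(8edu/v)^v$ sign patterns. So there are $K^{O(N)}=e^{o(K)}$ membership patterns on any $2K$ points.

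By the Vapnik–Chervonenkis inequality [21], a deviation above $\epsilon$ has probability at most four times the number of patterns times $e^{-K\epsilon^2/8}$. This proves the claim.

Now regard $B$ and the $\tilde\phi_k$ as fixed. Given a fresh triple $(\theta,\mathbf h,\omega)$, use $\omega$ to select uniformly a sensor $k$ in the product cell of $(\theta,\mathcal S_B(\mathbf h))$. Let the score be the projection of $\tilde\phi_k$ onto $\mathcal S_B(\mathbf h)$, or zero if the cell contains no sensor. This is an $N$-antenna design. By (15) and the claim, it has $a_j(s_j)\ge\Delta_j/K-O(\eta)-o(1)$ for all $j$. The proposition follows from (5). ∎

### F. Proof of Main Result 2

**1) Part (a).** Let $\Pi(\mathbf h)$ project onto a subspace of the span of the $\mathbf d_j$. Consider the score
$$\phi_j=\mathbf d_j^\top\Pi(\mathbf h)(\mathbf S^+)^{1/2}\mathbf P_\theta^\top\mathbf C^{-1}\mathbf f .$$
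For a Gaussian score, $c_j(1/2)$ is one quarter of the difference of the class means minus one eighth of the variance. After averaging over $\theta$, both the difference and the variance equal $\mathbf d_j^\top\Pi(\mathbf h)\mathbf d_j$. Hence
$$a_j(1/2)=\tfrac18\,\mathbf d_j^\top\mathsf E[\Pi(\mathbf h)]\,\mathbf d_j .$$
Setting the score to zero for large $\|\mathbf f\|$ makes it bounded at an arbitrarily small loss. It remains to choose combiners with $\mathcal S_B(\mathbf h)=\{(\mathbf d_j^\top\mathbf u)_j:\mathbf u\in\operatorname{range}\Pi(\mathbf h)\}$.

With one antenna, let $\mathbf u_1,\dots,\mathbf u_{2T}$ span a fixed subspace, and give $\mathbf B_j$ the entries $\mathbf d_j^\top(\mathbf u_{2t-1}-i\mathbf u_{2t})$. This realizes any constant projector of rank at most $2T$ within the span. An optimal projector can be taken there: replace its range by the projection of that range onto the span, which does not decrease any $\mathbf d_j^\top\mathbf Q\mathbf d_j$. Thus $\mathcal E_1(T)\ge V_1(T)$. If $2T\ge m$, this gives $\mathcal E_1(T)=\mathcal E_{\sf cen}=V(T)$.

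Suppose $2T<m$, and identify the span with $\mathbb R^m$. By continuity and a choice of basis, it suffices to realize $\mathbf Q=\mathrm{diag}(q_i)$ with $0<q_i<1$ and $\sum_iq_i=2T$.

Split $mT$ antennas into $T$ blocks. For $\mathbf a\in\mathbb R^m$, put $\Lambda=\mathrm{diag}(e^{a_i})$. Let column $t$ of $\mathbf B_j$ equal $\Lambda^{1/2}\mathbf d_j$ on block $t$ and zero elsewhere. Then $\Pi(\mathbf h)$ projects onto the range of $\Lambda^{1/2}\mathbf X$, where the $m\times2T$ Gaussian matrix $\mathbf X$ contains the real and imaginary parts of the channel blocks.

To choose $\mathbf a$, we use the potential method of Barthe [15] and Forster [16]. The function
$$\Psi(\mathbf a)=\mathsf E\log\det(\mathbf X^\top\Lambda\mathbf X)-\sum_iq_ia_i$$
is unchanged by adding a constant to all $a_i$. The Cauchy–Binet formula gives
$$\Psi(\mathbf a)\ge\max_{|I|=2T}\sum_{i\in I}a_i-\sum_iq_ia_i-O(1).$$
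Since $0<q_i<1$, the right side tends to infinity as $\|\mathbf a\|\to\infty$ with $\sum_ia_i=0$. So $\Psi$ has a minimizer. There, $\partial_i\Psi=\mathsf E\Pi_{ii}-q_i=0$. The off-diagonal means vanish by sign symmetry of the rows of $\mathbf X$. Thus $\mathsf E\Pi=\mathbf Q$.

**2) A bound for arbitrary scores.** Whiten the features, and scale the centroids by $\sigma$. Then $\lambda=\sigma\mathbf M_\theta\mathbf f+\text{const}$, where $\mathsf E\mathbf M_\theta\mathbf M_\theta^\top$ is the Gram matrix $\Gamma$ of the $\mathbf d_j$. Also, $\bar C_j(s)=s(1-s)\sigma^2\|\mathbf d_j\|^2/2$.

Take a design with $a_j(s_j)\ge v>0$ for all $j$. Take positive weights $\alpha_j$ with sum one, and put $\mathbf D=\mathrm{diag}(\sqrt{\alpha_j})$ and $\Gamma_\alpha=\mathbf D\Gamma\mathbf D$. Since $4s_j(1-s_j)\le1$, Lemma 1 gives
$$8v\le\sigma^2\mathrm{Tr}\,\Gamma_\alpha-\kappa_\epsilon\,\mathsf E\sum_j\alpha_j\mathsf E_{\tilde p_j}\min\{e_j^2,\epsilon^2\},\qquad e_j=\phi_j-\lambda_j-b_j .$$

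On the ball $\|\mathbf f\|\le t$, each $\tilde p_j$ is at least $e^{-O(\sigma t+\sigma^2)}$ times the standard Gaussian density. Let $\Xi(\mathbf h)$ project onto the orthogonal complement of $\mathbf D\mathcal S_B(\mathbf h)$. Put $\mathbf u=\sigma\Xi\mathbf D\mathbf M_\theta\mathbf f$ and $\epsilon'=\epsilon^2\min_j\alpha_j$. Since $\Xi\mathbf D\phi=0$,
$$\sum_j\alpha_j\min\{e_j^2,\epsilon^2\}\ge\min\{\|\mathbf u+\mathbf b'\|^2,\epsilon'\},$$
where $\mathbf b'$ does not depend on $\mathbf f$.

Suppose $\sigma t$ is small enough that $2\|\mathbf u\|^2\le\epsilon'$ on the ball. Then the average of the right side at $\mathbf f$ and $-\mathbf f$ is at least $\|\mathbf u\|^2$. Integrate over the ball and use the independence of $\theta$ and $\mathbf h$. This yields
$$\frac{8v}{\sigma^2}\le\mathrm{Tr}\,\Gamma_\alpha-\varpi\,\mathsf E\,\mathrm{Tr}(\Xi\Gamma_\alpha),\qquad\varpi=\kappa_\epsilon e^{-O(\sigma t+\sigma^2)}\,\mathsf E\big[f_1^21\{\|\mathbf f\|\le t\}\big],\tag{16}$$
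where the last expectation is for a standard Gaussian vector. The kernel of $\Xi$ has dimension at most $2T$. So $\mathrm{Tr}(\Xi\Gamma_\alpha)$ is at least the sum of the eigenvalues of $\Gamma_\alpha$ after the largest $2T$.

**3) Part (c).** The first claim was proved in step 1. For the second, apply step 2 to the shortest pairs only, with equal weights, $\sigma=\epsilon=1$ and small $t$. Then $\mathrm{Tr}\,\Gamma_\alpha=8\mathcal E_{\sf cen}$ and $\operatorname{rank}\Gamma_\alpha>2T$. So (16) gives a positive gap that does not depend on the design.

**4) Part (b).** The lower bounds follow from (a). For the upper bounds, take $t=\sigma^{-1/2}$. Let $\sigma\to0$ and then $\epsilon\to0$, so that $\varpi\to1$.

The nonzero eigenvalues of $\Gamma_\alpha$ are those of $\sum_j\alpha_j\mathbf d_j\mathbf d_j^\top$. The sum of the largest $2T$ of them is $\max_{\mathbf Q}\sum_j\alpha_j\mathbf d_j^\top\mathbf Q\mathbf d_j$, over the feasible set defining $V(T)$. By the minimax theorem, the infimum of this quantity over $\alpha$ is $8V(T)$. This proves the limit for the array.

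With one antenna, $\mathcal S=\mathcal S_B(h)$ is the same for all $h\ne0$. In this case,
$$\mathrm{Tr}\,\Gamma_\alpha-\mathrm{Tr}(\Xi\Gamma_\alpha)=\sup_{\mathbf A}\sum_j\alpha_j\big(\|\mathbf d_j\|^2-\|\mathbf A_j-\mathbf d_j\|^2\big),$$
where $\mathbf A$ has columns in $\mathcal S$ and rows $\mathbf A_j^\top$. The rows span at most $2T$ dimensions, so the smallest bracket is at most $8V_1(T)$. By the minimax theorem, some nonnegative weights make the right side at most $8V_1(T)$.

Replacing these weights by $(1-\iota)\alpha_j+\iota/J$ raises the right side by $O(\iota)$, uniformly in $\mathcal S$. The bound (16) is uniform over weights that are at least $\iota/J$. Letting $\iota\to0$ last completes the proof. ∎

### G. Proof of Main Result 3

**1) The centralized bound.** Let $s\in(0,1)$ maximize $\bar C_j$. Then $\mathsf E\,\mathsf E_{\tilde p_j}\lambda_j=0$, and (A2) bounds the variance of $\lambda_j$ under $\tilde p_j$ uniformly in $\theta$.

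The overlap of the two laws of $(\mathbf f_k)_k$ is at least
$$e^{-\sum_kC_j(s;\theta_k)}\,\mathsf E\,e^{-|\sum_k\lambda_j(\mathbf f_k)|},$$
where the expectation is under the tilted laws. By the law of large numbers and Chebyshev's inequality, this is $e^{-K\bar C_j(s)-o(K)}$ in probability. Transmission cannot decrease the overlap. So (4) bounds the exponent of every code by $\mathcal E_{\sf cen}$.

**2) A two-layer code.** Use $N=\lceil\beta K/\log K\rceil$ antennas. Clip and quantize the vector $\lambda$ to obtain a score $\hat\lambda$ with values in a finite set $\Phi$. Put $\hat a_j(s)=\mathsf E\,c_j(s;\theta,\hat\lambda)$. By dominated convergence, $\hat a_j(s)\to\bar C_j(s)$ as the quantizer is refined.

Choose $\varrho\in(0,1]$ with $2\varrho\log|\Phi|<\beta/6$. The first $\lfloor\varrho K\rfloor$ sensors send $\hat\lambda$ in the first slot, using $|\Phi|$ distinct points of magnitude at most $\sqrt\gamma$. The other sensors use an AirComp design on $JT$ antennas, as in Appendix B.

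Let $\mathbf w$ be the difference of two digital symbol vectors that differ in at least $K^{0.6}$ positions, padded with zeros. Then $\|\mathbf w\|^2\ge cK^{0.6}$ for a constant $c>0$, and $\mathbf H\mathbf w\sim\mathcal{CN}(\mathbf 0,\|\mathbf w\|^2\mathbf I)$. For large $K$,
$$\Pr(\|\mathbf H\mathbf w\|\le K^{0.7})\le\frac{(K^{0.8}/c)^N}{N!}\le K^{-N/6}\le e^{-\beta K/6}.$$
There are at most $|\Phi|^{2\varrho K}$ such differences. So all of them satisfy $\|\mathbf H\mathbf w\|>K^{0.7}$ with probability tending to one.

The AirComp layer has norm $O(\zeta K)=O(K^{2/3})$. The noise has norm at most $K^{2/3}$, except with superexponentially small probability. Minimum-distance decoding therefore makes fewer than $K^{0.6}$ symbol errors.

With probability tending to one, all entries of $\mathbf H$ are $O(\log K)$. After the decoded layer is subtracted, the residual in each AirComp statistic is then $O(K^{0.6}\log K/\zeta)=o(K)$. Adding the decoded scores and applying (8) achieves the exponent
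$$\min_j\big[(1-\varrho)a_j(s_j)+\varrho\,\hat a_j(s_j)\big]\tag{17}$$
for any $s_1,\dots,s_J$.

For part (a), $\beta$ can be arbitrarily large. Take $\varrho=1$, refine the quantizer, and combine with step 1.

**3) Strict improvement.** Write $\mathcal E=\mathcal E_{\sf air}(T)<\mathcal E_{\sf cen}$. We construct a sequence of designs and convergent parameters $s_j$ such that, for all $j$,
$$\liminf a_j(s_j)\ge\mathcal E,\qquad\lim\bar C_j(s_j)>\mathcal E.\tag{18}$$
Given (18), first fix a quantizer for which every $\lim\hat a_j(s_j)$ exceeds $\mathcal E$. Then fix $\varrho$, and finally take a sufficiently late design. The exponent (17) then exceeds $\mathcal E$, which proves part (b).

If $\mathcal E=0$, take $\phi=0$ and let $s_j$ maximize $\bar C_j$. Otherwise, take designs approaching the supremum (5), and pass to a subsequence on which the maximizers $s_j$ converge. Their limits lie in $(0,1)$, because $a_j(s)\le\min\{s,1-s\}\log R$. Only the set $\mathcal J_0$ of pairs with $\lim\bar C_j(s_j)=\mathcal E$ can violate (18).

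For $j\in\mathcal J_0$, Lemma 1 shows that $\phi_j-\lambda_j-b_j\to0$ in probability under $\tilde p_j$, jointly with $(\theta,\mathbf h,\omega)$. Since $\tilde p_j\ge p_{\min}$, (2) gives the same convergence under every class. Hence there is a sequence $\epsilon\to0$ such that
$$A=\{\mathbf f:\ |\phi_j-\lambda_j-b_j|\le\epsilon\text{ for all }j\in\mathcal J_0\}$$
has $p_\ell(A)\ge1-\epsilon$ for all $\ell$, outside a set of triples $(\theta,\mathbf h,\omega)$ of vanishing probability.

On this exceptional set, use the zero score, which loses at most $\log R$ per triple. Elsewhere, apply Lemma 4 with $A'=A$. Since $c_j^A\ge c_j$, every $a_j(s_j)$ decreases by at most $o(1)$.

For $j\in\mathcal J_0$, we have $z_j\le e^{\epsilon-s_jb_j}$ and $z_j'\le e^{\epsilon+(1-s_j)b_j}$. The inequalities defining $A(t_0)$ therefore give $|\phi_j^\circ-b_j|=O(1)$. The new score, minus $b_j$, is thus within $\epsilon$ of $\lambda_j$ on $A$ and uniformly bounded off $A$. It follows that $c_j(s;\theta,\tilde\phi)\ge C_j(s;\theta)-O(\epsilon)$ for *every* $s$. Replacing $s_j$ by a maximizer of $\bar C_j$ for each $j\in\mathcal J_0$ gives (18).

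Finally, if $N\ne o(K/\log K)$, part (b) applies along a subsequence. Together with Main Result 1, this proves the boxed equivalence. ∎

## References

[1] X. Chen, K. B. Letaief, and K. Huang, "On the view-and-channel aggregation gain in integrated sensing and edge AI," arXiv:2311.07986, 2023.

[2] Z. Liu, Q. Lan, A. E. Kalør, P. Popovski, and K. Huang, "Over-the-air multi-view pooling for distributed sensing," arXiv:2302.09771, 2023.

[3] G. Zhu and K. Huang, "MIMO over-the-air computation for high-mobility multimodal sensing," *IEEE Internet Things J.*, vol. 6, no. 4, 2019.

[4] D. Wen, X. Jiao, P. Liu, G. Zhu, Y. Shi, and K. Huang, "Task-oriented over-the-air computation for multi-device edge AI," *IEEE Trans. Wireless Commun.*, 2023.

[5] B. Dong, B. Cao, G. Gui, and Q. Zhang, "Task-aware frequency-division multiplexing for over-the-air computing: Design and analysis," arXiv:2512.00309.

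[6] L. Xu, B. Wang, H. Li, and Z. Cheng, "Edge AI inference in ISCC networks: Sensing accuracy analysis and precoding design," arXiv:2601.00171, 2026.

[7] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control Signals Syst.*, vol. 1, 1988.

[8] K. Liu and A. M. Sayeed, "Type-based decentralized detection in wireless sensor networks," *IEEE Trans. Signal Process.*, vol. 55, no. 5, 2007.

[9] G. Mergen, V. Naware, and L. Tong, "Asymptotic detection performance of type-based multiple access over multiaccess fading channels," *IEEE Trans. Signal Process.*, vol. 55, no. 3, 2007.

[10] M. K. Banavar, A. D. Smith, C. Tepedelenlioğlu, and A. Spanias, "Distributed detection over fading MACs with multiple antennas at the fusion center," arXiv:1001.3173, 2010.

[11] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

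[12] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[13] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, vol. 68, no. 2, 2004.

[14] W. Bian and D. Tao, "Max-min distance analysis by using sequential SDP relaxation for dimension reduction," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 33, no. 5, 2011.

[15] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, no. 4, 2002.

[17] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[18] X. Chen, T.-Y. Chen, and D. Guo, "Capacity of Gaussian many-access channels," arXiv:1607.01048, 2016.

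[19] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.

[20] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[21] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, no. 2, 1971.
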